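# Uniform Martingale Laws of Large Numbers at Every Level

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rakhlin, Sridharan and Tewari characterized the function classes whose uniform martingale deviations converge to zero. We determine the exact worst-case limit of these deviations for every bounded class, and bound the excess over any admissible level at the optimal rate. In contrast with the i.i.d. case, the limit is not determined by the fat-shattering dimension. It is the critical scale of a new dimension, defined on trees that carry several points at each node. For classes of sets we prove an Erdős–Stone type theorem: the possible limits are exactly $0,\frac12,\frac34,\frac56,\dots$ and $1$, and the value is given by a hierarchy of dimensions that begins with the Littlestone dimension.

## 1 Introduction

Let $\mathcal F$ be a nonempty class of measurable functions from a space $\mathcal Z$ to $[-1,1]$. For a $\mathcal Z$-valued sequence $(Z_t)_{t\ge1}$ adapted to a filtration $(\mathcal A_t)_{t\ge0}$, put

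$$\mathbb M_n(f)=\frac1n\sum_{t=1}^n\Big(f(Z_t)-\mathbb E[f(Z_t)\mid\mathcal A_{t-1}]\Big),\qquad \|\mathbb M_n\|=\sup_{f\in\mathcal F}|\mathbb M_n(f)|,\qquad W_n(\mathcal F)=\sup_{\mathbb P}\mathbb E\|\mathbb M_n\|.$$

Here $\sup_{\mathbb P}$ ranges over all filtered probability spaces and adapted sequences. If $\mathcal F$ is uncountable, $\|\mathbb M_n\|$ denotes the essential supremum, which is attained along a countable subclass.

The main theorem of Rakhlin, Sridharan and Tewari [15] says that three properties are equivalent: $\|\mathbb M_n\|\to0$ almost surely and uniformly in $\mathbb P$; the sequential fat-shattering dimension $\mathrm{fat}_\alpha(\mathcal F)$ is finite for all $\alpha>0$; and the sequential Rademacher complexity $\mathfrak R_n(\mathcal F)$ tends to zero. Many basic classes, including half-lines, intervals and quadrants, have none of these properties. We ask how large the deviations of an arbitrary class can remain.

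**Definition 1.** The class $\mathcal F$ has *sequential uniform convergence at level* $\gamma\ge0$ if, for every $\delta>0$,

$$\lim_{N\to\infty}\sup_{\mathbb P}\ \mathbb P\Big(\sup_{n\ge N}\|\mathbb M_n\|>\gamma+\delta\Big)=0.$$

The least such $\gamma$ is the *level* of $\mathcal F$, denoted by $\Lambda(\mathcal F)$.

The theorem of [15] concerns $\gamma=0$. For i.i.d. data, the question at a general level was settled recently: the level is the scale at which the classical fat-shattering dimension becomes finite [1, 3]. In particular, the i.i.d. level of a class of sets is $0$ or $1$. We shall see that neither statement carries over to martingales.

## 2 Summary of the Results

Throughout, $C$ and $c$ are positive absolute constants and $d$ is a positive integer. For each $m\ge2$ we introduce an $m$-ary complexity $\mathfrak R^{(m)}_n$ (Definition 2) and an $m$-ary dimension $\mathrm{fat}^{(m)}_\alpha$ (Definition 4). They extend the characterization in [15] to every level, with no loss in the scale.

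**Theorem 1.** *For $\mathcal F\subseteq[-1,1]^{\mathcal Z}$ and $\gamma\ge0$, the following are equivalent.*

1. *$\mathcal F$ has sequential uniform convergence at level $\gamma$.*
2. *For every $\alpha>\gamma$ there is an $m$ such that $\mathrm{fat}^{(m)}_\alpha(\mathcal F)<\infty$.*
3. *$\lim_{m\to\infty}\lim_{n\to\infty}\mathfrak R_n^{(m)}(\mathcal F)\le\gamma$.*
4. *Every adapted sequence satisfies $\limsup_n\|\mathbb M_n\|\le\gamma$ with positive probability.*

*Moreover, if $\mathrm{fat}^{(m)}_\alpha(\mathcal F)\le d$ for some $m$, then for every adapted sequence, every $n$ and every $u>0$,*

$$\mathbb P\Big(\|\mathbb M_n\|>\alpha+C\sqrt{d/n}+u\Big)\le e^{-nu^2/2}.\tag{1}$$

For classes of sets the level has a closed form. It involves the *isolation dimensions* $L_2\ge L_3\ge\cdots$ (Definition 5). Informally, $L_k$ counts how many times in succession one can present $k$ points and require a set of the class, or its complement, to pick out any prescribed one of them.

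**Theorem 2.** *Let $\mathcal F$ be $\{0,1\}$-valued. If its Littlestone dimension is finite, then $\Lambda(\mathcal F)=0$. Otherwise let $r=\sup\{k\ge2:L_k(\mathcal F)=\infty\}$, with $r=1$ if there is no such $k$. Then*

$$\Lambda(\mathcal F)=1-\frac1{2r},$$

*where $1/\infty=0$. If $r<\infty$ and $L_{r+1}(\mathcal F)\le d$, then for all $n$,*

$$1-\frac1{2r}\ \le\ W_n(\mathcal F)\ \le\ 1-\frac1{2r}+C\sqrt{\frac{rd}{n}}.\tag{2}$$

Along the way we obtain the following.

- A symmetrization inequality whose two sides differ by the factor $1-1/m$ (Theorem 3).
- The exact relation of the level to the parameters of [15]. If $\alpha_*$ is the critical scale of $\mathrm{fat}_\alpha$, then $\mathfrak R_n\to\alpha_*/2$ and $\alpha_*/2\le\Lambda\le\alpha_*$ (Theorem 10). This recovers the main theorem of [15].
- Sharpness (Proposition 11). Every ratio $\Lambda/\alpha_*\in[\frac12,1]$ occurs, and no bounded range of $m$ determines $\Lambda$. Every $r$ occurs, and the order $\sqrt{d/n}$ is optimal in (1) and, for each fixed $r$, in (2).
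- The levels of half-lines, of unions of $s$ intervals, and of planar quadrants. They are $\frac12$, $1-\frac1{4s}$ and $1$ (Corollary 12).

Section 3 reviews earlier work. Sections 4–6 develop the tools, and Section 7 derives Theorems 1 and 2 from them. Sections 8 and 9 contain the comparisons and examples. The remaining proofs are in the appendix.

## 3 Related Literature

The estimates in [15] locate the level only between $\alpha_*/4$ and $2\alpha_*$. Subsequent work removed logarithmic factors from those estimates. Alon et al. [2] obtained the optimal rate for Littlestone classes. Block, Dagan and Rakhlin [6] bounded $\mathfrak R_n$ by an integral of $\sqrt{\mathrm{fat}_\alpha/n}$, and Shao and Tao [17] constructed sequential covers whose size does not depend on $n$. The real-valued bounds lose constant factors in the scale, and none of these results identifies a positive level. Our bounds use a single scale, so at level zero the integral of [6] can give a faster rate.

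For i.i.d. data, Aiyer et al. [1] found the exact level, and Alon, Hanneke, Moran and Waknine [3] added the optimal remainder. Theorem 1 is the martingale counterpart of these two results, which motivated our question.

Our upper bounds build on several known ideas. Covers generated by rank-decreasing updates come from Littlestone [10] and Ben-David, Pál and Shalev-Shwartz [5]. Sampling the update times comes from [2], and one-sided covers from Hanneke et al. [9]. Ashkezari and Ben-David [4] showed how to chain one-sided covers in multiclass prediction. Lemma 4 is a real-valued version of their argument and uses the same identity between one-sided and two-sided errors. The abstract dimension in Definition 4 is in the spirit of the sequential minimax dimension of Raman, Subedi and Tewari [16]. Lemma 9 is an application of Marton's transportation argument [11]; related tail bounds appear in [14].

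Trees of higher arity are used in list learning [13] and in the op-ranks of Guingona and Hill [8], which count independent linear orders. Our Ramsey lemma is a finite form of familiar homogenization results for trees [12, 18], and its counting part is a Sauer–Shelah bound of the kind studied in [20]. We include proofs. The formula in Theorem 2 resembles the Erdős–Stone theorem [7], and its upper bound rests on Turán's theorem [19]. We know of no earlier determination of positive martingale levels.

## 4 Symmetrization with Several Ghost Samples

An *$m$-ary tree of depth $n$* assigns a label to each word over $[m]=\{1,\dots,m\}$ of length less than $n$. A *path* is a word $\xi\in[m]^n$. We write $\mathbf z_t$ for the label of the tree $\mathbf z$ at the node $\xi_1\cdots\xi_{t-1}$, leaving the path implicit.

Recall that $\mathfrak R_n(\mathcal F)=\sup_{\mathbf z}\mathbb E\sup_f\frac1n\sum_t\epsilon_tf(\mathbf z_t)$, where $\mathbf z$ is a binary tree labeled by points and $\epsilon\in\{\pm1\}^n$ is a uniform path. This quantity arises from comparing each observation with one ghost sample and then separating the two. Both steps can lose a constant factor. We use $m-1$ ghost samples and keep them together.

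For $z=(z(1),\dots,z(m))\in\mathcal Z^m$, set

$$\Delta_z(g,i)=g(z(i))-\frac1{m-1}\sum_{j\ne i}g(z(j)),$$

and let $\mathcal F^\pm=\mathcal F\cup(-\mathcal F)$.

**Definition 2.** The *$m$-ary complexity* of $\mathcal F$ is

$$\mathfrak R_n^{(m)}(\mathcal F)=\sup_{\mathbf z}\ \mathbb E\sup_{g\in\mathcal F^\pm}\frac1n\sum_{t=1}^n\Delta_{\mathbf z_t}(g,\xi_t),$$

where $\mathbf z$ ranges over $m$-ary trees of depth $n$ labeled by $\mathcal Z^m$, and $\xi$ is a uniform path.

Each such tree defines a *tree sequence* $Z_t=\mathbf z_t(\xi_t)$, with $\mathcal A_t=\sigma(\xi_1,\dots,\xi_t)$.

**Theorem 3.** *For all $m\ge2$ and $n\ge1$,*

$$\Big(1-\frac1m\Big)\mathfrak R_n^{(m)}(\mathcal F)\le W_n(\mathcal F)\le\mathfrak R_n^{(m)}(\mathcal F).$$

*The left side is the supremum of $\mathbb E\|\mathbb M_n\|$ over $m$-ary tree sequences. Hence $W_n(\mathcal F)$ is the supremum over tree sequences of all arities.*

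## 5 One-Sided Covers and Chaining

In this section the filtered probability space is finite. To preserve the exact level, we subtract it from each increment and dominate what remains by a martingale difference. Let $x$ be a random vector in $[-4,4]^n$, not necessarily adapted. For a finite set $H$ of $[-4,4]$-valued martingale difference sequences, define the *deficit*

$$\mathrm{def}(x,H)=\mathbb E\min_{h\in H}\sum_{t=1}^n(x_t-h_t)_+.$$

**Lemma 4.** *Let $D\ge1$. Suppose that for every $j\ge1$ with $4^{-j}\ge D/n$ there is such a set $H_j$ with $\log|H_j|\le D\log(e4^j)$ and $\mathrm{def}(x,H_j)\le16n4^{-j}$. Then $\mathbb E\sum_tx_t\le336\sqrt{nD}$.*

We construct the sets $H_j$ in an abstract setting. A *test* on a set $\mathcal G$ is a function $\tau:\mathcal G\times[m]\to[-2,2]$, the main example being $\Delta_z$. Let $\mathcal T$ be a family of tests.

**Definition 3.** Let $\mathcal G$ be finite. An *$(\alpha,d,q)$-rule* for $(\mathcal G,\mathcal T)$ assigns a rank $\rho(A)\in\{0,\dots,d\}$ to every nonempty $A\subseteq\mathcal G$. It also assigns to every such $A$ and every $\tau\in\mathcal T$ a vector $s_{A,\tau}\in[-4,4]^m$ whose coordinates sum to zero. We require that, for each $i$, the set

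$$\{g\in A:\tau(g,i)>\alpha+s_{A,\tau}(i)\}$$

be covered by at most $q$ nonempty subsets of $A$, each of rank less than $\rho(A)$.

**Lemma 5.** *Suppose $(\mathcal G,\mathcal T)$ has an $(\alpha,d,q)$-rule with $0\le\alpha\le2$. Let $(\tau_t,\xi_t)_{t\le n}$ be an adapted sequence in $\mathcal T\times[m]$ such that $\xi_t$ is uniform conditionally on $\mathcal A_{t-1}$ and $\tau_t$. Let $g^*$ be any random element of $\mathcal G$, and put $x_t=\tau_t(g^*,\xi_t)-\alpha$. Then for every $\varepsilon\in[d/n,1]$ there is a set $H$ with*

$$\log|H|\le d\log(e^2q/\varepsilon),\qquad\mathrm{def}(x,H)\le12\varepsilon n.$$

## 6 Combinatorial Parameters

**Definition 4.** Let $\alpha>0$. An $m$-ary tree $\boldsymbol\tau$ labeled by tests is *$\alpha$-shattered* by $\mathcal G$ if there is a tree $\mathbf s$ of zero-sum vectors in $\mathbb R^m$ such that

$$\forall\xi\ \ \exists g\in\mathcal G\ \ \forall t:\qquad\boldsymbol\tau_t(g,\xi_t)\ge\alpha+\mathbf s_t(\xi_t).$$

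Let $\dim_\alpha(\mathcal G,\mathcal T)$ be the supremum of the depths of $\alpha$-shattered trees labeled by $\mathcal T$. The *$m$-ary fat-shattering dimension* and its *critical scale* are

$$\mathrm{fat}_\alpha^{(m)}(\mathcal F)=\dim_\alpha\big(\mathcal F^\pm,\{\Delta_z:z\in\mathcal Z^m\}\big),\qquad\alpha_m=\inf\{\alpha>0:\mathrm{fat}^{(m)}_\alpha(\mathcal F)<\infty\}.$$

Clearly $\alpha_m\le2$. In this language, the dimension $\mathrm{fat}_\alpha(\mathcal F)$ of [15] is $\dim_{\alpha/2}$ of $\mathcal F$ for the binary tests $(f,\pm1)\mapsto\pm f(z)$. We write $\alpha_*=\inf\{\alpha>0:\mathrm{fat}_\alpha(\mathcal F)<\infty\}$. For a $\{0,1\}$-valued class and $0<\alpha\le1$, $\mathrm{fat}_\alpha$ is the Littlestone dimension.

**Theorem 6.** *If $\dim_\alpha(\mathcal G,\mathcal T)\le d$, then every tree $\boldsymbol\tau$ of depth $n$ labeled by $\mathcal T$ satisfies*

$$\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_{t=1}^n\boldsymbol\tau_t(g,\xi_t)\le\alpha+500\sqrt{d/n}.$$

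*Consequently $\inf_n\mathfrak R^{(m)}_n(\mathcal F)=\lim_n\mathfrak R^{(m)}_n(\mathcal F)=\alpha_m$.*

For sets, the scale and the tree $\mathbf s$ can be replaced by a single pattern.

**Definition 5.** Let $k\ge2$. A $k$-ary tree $\mathbf z$ labeled by $\mathcal Z^k$ is *isolated* by $\mathcal G\subseteq\{0,1\}^{\mathcal Z}$ if

$$\forall\xi\ \ \exists g\in\mathcal G\ \ \forall t\ \ \forall j\in[k]:\qquad g(\mathbf z_t(j))=\mathbf 1\{j=\xi_t\}.$$

The *isolation dimension* $L_k(\mathcal F)$ is the supremum of the depths of $k$-ary trees isolated by $\overline{\mathcal F}=\mathcal F\cup(1-\mathcal F)$.

Deleting the last point and the last branch at every node shows that $L_{k+1}\le L_k$. Since $\Delta_z(1-f,i)=\Delta_z(-f,i)$, we may use $\overline{\mathcal F}$ in place of $\mathcal F^\pm$ in Definitions 2 and 4.

The next theorem comes from Turán's theorem, applied at each node. The matching lower bound comes from Ramsey theory.

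**Theorem 7.** *If $\mathcal F$ is $\{0,1\}$-valued, $k\ge1$ and $L_{k+1}(\mathcal F)\le d$, then*

$$W_n(\mathcal F)\le1-\frac1{2k}+672\sqrt{kd/n}.$$

**Lemma 8.**

(a) *If $\mathrm{fat}_\alpha(\mathcal F)=\infty$, then $\alpha_m\ge\alpha/2$ whenever $m\ge2$ is a power of two.*

(b) *If $\mathcal F$ is $\{0,1\}$-valued and $L_k(\mathcal F)=\infty$, then $\alpha_m\ge1-\frac1{2k}$ whenever $k$ divides $m$.*

The tree sequence of an isolated tree only guarantees a deviation of $1-1/k$. Part (b) improves this by using the values of each function at nodes off its own path.

## 7 Sequential Uniform Convergence at a Given Level

One more ingredient converts expectations into tail bounds without changing the leading term.

**Lemma 9.** *Every adapted sequence satisfies $\mathbb P(\|\mathbb M_n\|>W_n(\mathcal F)+u)\le e^{-nu^2/2}$ for all $u>0$.*

**Proof of Theorem 1.** Inequality (1) follows from Theorems 3 and 6 and Lemma 9. The same two theorems give, for every $m$,

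$$(1-1/m)\,\alpha_m\le\inf_nW_n\le\limsup_nW_n\le\alpha_m.$$

The outer terms differ by at most $2/m$. Therefore

$$w:=\lim_nW_n=\inf_nW_n=\lim_m\alpha_m=\inf_m\alpha_m,\tag{3}$$

and each of statements 2 and 3 is equivalent to $w\le\gamma$.

Suppose $w\le\gamma$ and fix $\delta>0$. For large $N$ we have $W_n\le\gamma+\delta/2$ for all $n\ge N$. By Lemma 9, the probability in Definition 1 is then at most $\sum_{n\ge N}e^{-n\delta^2/8}$. This proves statement 1. Statement 1 gives $\limsup_n\|\mathbb M_n\|\le\gamma$ almost surely, and hence statement 4.

It remains to construct one sequence with $\limsup_n\|\mathbb M_n\|\ge w$ almost surely. Choose lengths $n_j$ whose partial sums $N_j$ satisfy $N_{j-1}=o(n_j)$. By Theorem 3 there are tree sequences of length $n_j$ whose deviations $B_j$ satisfy $\mathbb EB_j\ge w-1/j$. Run these sequences independently, one after another. Lemma 9 gives $\mathbb E(B_j-w)_+\to0$. Thus $B_j\to w$ in $L^1$, and so almost surely along a subsequence. For the concatenated sequence,

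$$\|\mathbb M_{N_j}\|\ge\frac{n_jB_j-2N_{j-1}}{N_j},$$

so it has the required property. Statement 4 therefore implies $w\le\gamma$. □

The proof shows that $\Lambda(\mathcal F)$ is the common value in (3). It also shows that some adapted sequence has $\limsup_n\|\mathbb M_n\|=\Lambda(\mathcal F)$ almost surely.

**Proof of Theorem 2.** The case of finite Littlestone dimension is [15, Theorem 1], and also follows from Theorem 10 below. Otherwise, (3) and Lemma 8(a) with $\alpha=1$ give $\Lambda\ge\frac12$. Lemma 8(b) gives $\Lambda\ge1-\frac1{2k}$ whenever $L_k=\infty$. Hence $\Lambda\ge1-\frac1{2r}$.

If $r=\infty$, equality holds because $\|\mathbb M_n\|\le1$. If $r<\infty$, then $L_{r+1}$ is finite, and Theorem 7 together with (3) gives both equality and (2). □

## 8 Structural Results

The next two statements describe how much the parameters of [15] reveal about the level.

**Theorem 10.** *If $\mathrm{fat}_\alpha(\mathcal F)\le d$, then*

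$$\mathfrak R_n(\mathcal F)\le\alpha/2+C\sqrt{d/n}\qquad\text{and}\qquad W_n(\mathcal F)\le\alpha+C\sqrt{d/n}.$$

*For every class, $\lim_n\mathfrak R_n(\mathcal F)=\alpha_*/2$ and $\alpha_*/2\le\Lambda(\mathcal F)\le\alpha_*$.*

**Proposition 11.**

(a) *For every $\lambda\in[\frac12,1]$ there is a class with $\Lambda=\lambda$ such that $\mathfrak R_n=\frac12$ for all $n$, $\mathrm{fat}_\alpha=\infty$ for $\alpha\le1$, and $\mathrm{fat}_\alpha=0$ for $\alpha>1$.*

(b) *For every $m$ there are two classes with different levels for which $\mathrm{fat}^{(j)}_\alpha$ and $\mathfrak R^{(j)}_n$ agree for all $\alpha$, $n$ and $2\le j\le m$.*

(c) *For every $k\ge1$ and $d\ge2(k+1)$ there is a class of sets with $r=k$ and $L_{k+1}\le d$ such that*

$$W_n\ge1-\frac1{2k}+c\,k^{-3/2}\sqrt{d/n}\qquad\text{for all }n\ge d.$$

*For $k=1$, this class also has $\mathrm{fat}^{(2)}_\alpha\le d$ for every $\alpha>\frac12$.*

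By (a), no condition on $\mathrm{fat}_\alpha$ and $\mathfrak R_n$ alone can replace statements 2 and 3 of Theorem 1. Part (c) settles the dependence of the remainder in (2) on $d$ and $n$. We have not determined its optimal dependence on $r$.

## 9 Application: Distribution Functions and Unions of Intervals

The following classes have finite VC dimension, so their i.i.d. deviations vanish. They all have $\mathfrak R_n=\frac12$ and the same sequential fat-shattering dimensions. Their levels nevertheless differ.

**Corollary 12.** *The half-lines $(-\infty,\theta]$ have level $\frac12$. The unions of at most $s$ intervals in $\mathbb R$ have level $1-\frac1{4s}$. The quadrants $(-\infty,\theta_1]\times(-\infty,\theta_2]$ have level $1$.*

**Proof.** Let $\mathcal S_k$ be the class of $\{0,1\}$-valued functions on $\mathbb R$ that change value at most $k$ times. It is closed under complementation. We claim that $L_{k+1}(\mathcal S_k)\le k$.

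Descend an isolated $(k+1)$-ary tree, keeping the points labeled so far in increasing order and counting the changes of label. It suffices to show that at each node some branch increases this count. This is clear at the root.

At a later node, each of the $k+1$ points receives both labels among the branches, so none of them has been labeled before. Call an interval between consecutive labeled points with opposite labels a *gap*. If some new point lies in no gap, one of its two labels increases the count. Otherwise two new points share a gap, since there are at most $k$ gaps. One of the patterns $(1,0)$ and $(0,1)$ on these two points then increases the count. This proves the claim.

Half-lines belong to $\mathcal S_1$ and have infinite Littlestone dimension by bisection. Thus $r=1$.

Unions of $s$ intervals belong to $\mathcal S_{2s}$, so $r\le 2s$. Let their $2s$ endpoints vary in disjoint open intervals, and present the midpoints of these ranges. Any pattern on the midpoints is obtained by confining each endpoint to an open half of its range. This can be repeated indefinitely, so $r=2s$.

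For quadrants, let $\theta$ vary in an open square and present $k$ distinct points of its antidiagonal. For each point there is a smaller open square, just above it and to its right, whose quadrants contain that point and none of the others. Repeating this shows that $L_k=\infty$ for all $k$. □

## A Proofs

We begin with a Ramsey lemma. View the complete $k$-ary tree of depth $N$ as the set of words of length at most $N$, with the words of length $N$ as leaves. *Branch $i$* of a node $v$ consists of the words beginning with $vi$.

A *copy* of depth $0$ is a leaf. A copy of depth $h+1$ consists of an internal node $v$ and, for each $i\in[k]$, a copy of depth $h$ inside branch $i$ of $v$. A copy is itself a complete $k$-ary tree. Copies of shattered or isolated trees are shattered or isolated by the same leaf functions.

**Lemma 13.** *Let $k\ge2$.*

(a) *A set of leaves that does not contain all the leaves of any copy of depth $h+1$ has at most $\sum_{j\le h}\binom Nj(k-1)^{N-j}$ elements.*

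(b) *Given $q$ and $h$, the following holds for large $N$. For every $q$-coloring $\chi(\ell,v)$ of the pairs consisting of a leaf and an internal node, there are a copy of depth $h$ and colors $a_i$, $b_{ij}$ ($i\ne j$) such that, within the copy,*

- *$\chi(\ell,v)=a_i$ whenever $\ell$ lies in branch $i$ of $v$;*
- *$\chi(\ell,v)=b_{ij}$ whenever $\ell$ and $v$ lie in branches $i$ and $j$, respectively, of the same node.*

**Proof of Lemma 13.** (a) Let $\phi(N,h)$ be the largest size of such a set. At least one branch of the root contains no copy of depth $h$ with leaves in the set. Hence

$$\phi(N,h)\le(k-1)\phi(N-1,h)+\phi(N-1,h-1).$$

Also $\phi(N,-1)=0$, and $\phi(0,h)=1$ for $h\ge0$. Induction gives the bound.

(b) We use three facts.

(i) *For a fixed number of colors, every coloring of the leaves of a deep enough tree is constant on the leaves of some copy of depth $h$.* Indeed, the bound in (a) is $o(k^N)$.

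(ii) *Every $q$-coloring of the internal nodes of a tree of depth $qh$ is constant on the internal nodes of some copy of depth $h$.* Let $h_a$ be the largest depth of a copy of color $a$. We show by induction that $\sum_ah_a$ is at least the depth of the tree. If the root has color $a$, take a branch in which $h_a$ is smallest. On passing from this branch to the whole tree, $h_a$ increases and no other term decreases.

(iii) *Suppose the pairs consisting of a leaf of $T$ and an internal node of $T'$ are $q$-colored. If both trees are deep enough, the coloring is constant on a pair of copies of depth $h$.* Restrict $T'$ to a copy of depth $qh$. Color each leaf of $T$ by its entire list of colors on that copy and apply (i). Then apply (ii) to the common list.

We now show, by induction on $h$, that (b) holds if $a_i$ and $b_{ij}$ are allowed to depend on the node at which the branching occurs. Let $v$ be the root. Apply (i) to $\chi(\cdot,v)$ in each branch, and then apply (iii) to each ordered pair of branches in turn. Passing to copies preserves what has already been arranged. If $N$ is large, the $k$ remaining copies are deep enough for the induction hypothesis.

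Finally, take a sufficiently deep copy with this weaker property, color each internal node by its list $(a_i,b_{ij})$, and apply (ii). □

**Proof of Theorem 3.** For a tree sequence,

$$g(Z_t)-\mathbb E[g(Z_t)\mid\mathcal A_{t-1}]=(1-1/m)\,\Delta_{\mathbf z_t}(g,\xi_t).$$

This proves the lower bound and identifies the left side.

For the upper bound, monotone convergence lets us assume that $\mathcal G=\mathcal F^\pm$ is finite. Identify a point $z\in\mathcal Z$ with the vector $(g(z))_{g\in\mathcal G}$, and let $K\subset\mathbb R^{\mathcal G}$ be the closure of the set of these vectors. Define

$$V_0(y)=\max_gy_g,\qquad V_{s+1}(y)=\sup_{z\in\mathcal Z^m}\frac1m\sum_{i=1}^mV_s\big(y+\Delta_z(\cdot,i)\big).$$

Each $V_s$ is convex and Lipschitz, so the supremum may equally be taken over $K^m$. Choosing nearly optimal tuples node by node shows that $V_n(0)=n\mathfrak R_n^{(m)}(\mathcal F)$.

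Let $X=(X(1),\dots,X(m))$ have i.i.d. coordinates in $K$. Then $\mathbb E[\Delta_X(\cdot,1)\mid X(1)]=X(1)-\mathbb EX(1)$. By Jensen's inequality and exchangeability,

$$\mathbb EV_s\big(y+X(1)-\mathbb EX(1)\big)\le\mathbb E\,\frac1m\sum_iV_s\big(y+\Delta_X(\cdot,i)\big)\le V_{s+1}(y).$$

Apply this to the conditional law of the vector $Z_t$ given $\mathcal A_{t-1}$. With $S_t=(t\,\mathbb M_t(g))_g$ and $S_0=0$, we get $\mathbb EV_{n-t}(S_t)\le\mathbb EV_{n-t+1}(S_{t-1})$. Hence $n\mathbb E\|\mathbb M_n\|=\mathbb EV_0(S_n)\le V_n(0)$. □

**Proof of Lemma 4.** Put $\kappa=\sqrt{D/n}$. If $\kappa>1/4$, the bound $\sum_tx_t\le4n$ suffices. Otherwise let $J\ge1$ be the largest integer with $4^{-J}\ge\kappa$. Set $H_0=\{0\}$ and, for $1\le j\le J$, set $\lambda_j=\kappa2^j/16\le1/16$. Define

$$Y_j=\max_{h\in H_j,\ h'\in H_{j-1}}\Big(\sum_t(h_t-h_t')-\lambda_j\sum_t(h_t-h_t')^2\Big)_+.$$

For a fixed pair $h,h'$, the variables $y_t=\lambda_j(h_t-h'_t)$ are martingale differences with $|y_t|\le\frac12$. On this range $e^{y-y^2}\le1+y$, so $\mathbb E\exp\sum_t(y_t-y_t^2)\le1$. Therefore $\mathbb Ee^{\lambda_jY_j}\le1+|H_j||H_{j-1}|$, and

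$$\mathbb EY_j\le6jD/\lambda_j=96\,j2^{-j}\sqrt{nD}.\tag{4}$$

For each outcome, choose $h^j\in H_j$ minimizing $e_j=\sum_t(x_t-h_t^j)_+$, and put $a_j=\sum_t(h^j_t-x_t)$. Then $\mathbb Ee_j\le16n4^{-j}$ for $0\le j\le J$, and

$$\sum_t|h_t^j-x_t|=a_j+2e_j.$$

Since $|h^j_t-h^{j-1}_t|\le8$, the triangle inequality gives

$$a_j-a_{j-1}\le Y_j+16\lambda_j(e_j+e_{j-1})+8\lambda_j(a_j+a_{j-1}).\tag{5}$$

Let $p$ be the first index with $a_p\ge0$, or $p=J$ if there is none. If $p=0$, then $\sum_tx_t=-a_0\le0$. Otherwise write

$$\sum_tx_t=\sum_{j=1}^p(a_j-a_{j-1})-a_p$$

and apply (5). The terms $a_j$ with $j<p$ are negative and may be dropped from its right side. The only remaining multiple of an $a_j$ is $(8\lambda_p-1)a_p$. This is nonpositive if $a_p\ge0$. If $a_p<0$, then $p=J$ and it is at most $-a_J\le e_J$. In all cases,

$$\sum_tx_t\le e_J+\sum_{j=1}^J\big(Y_j+16\lambda_j(e_j+e_{j-1})\big).$$

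We have $\mathbb Ee_J\le64\sqrt{nD}$ and $16\lambda_j\mathbb E(e_j+e_{j-1})\le80\cdot2^{-j}\sqrt{nD}$. Together with (4), these bounds sum to at most $(64+192+80)\sqrt{nD}$. □

**Proof of Lemma 5.** Number the covering sets in Definition 3 once and for all. Given $T\subseteq[n]$, a *schedule* consists of at most $d$ times in $T$, each marked with a number in $[q]$.

A schedule defines sets $A_t$ as follows. Start with $A_1=\mathcal G$. If $t$ is marked, let $A_{t+1}$ be the covering set for $(A_t,\tau_t,\xi_t)$ with the indicated number. If $t$ is unmarked, or no such set exists, let $A_{t+1}=A_t$.

The set $A_t$ is $\mathcal A_{t-1}$-measurable, so $h_t=s_{A_t,\tau_t}(\xi_t)$ is a martingale difference sequence. The family $H_T$ of these sequences satisfies

$$|H_T|\le\sum_{j\le d}\binom{|T|}jq^j\le(q/\varepsilon)^d(1+\varepsilon)^{|T|}\le(q/\varepsilon)^de^{\varepsilon|T|}.$$

Fix an outcome $\omega$. Consider the run that updates exactly at those times $t\in T$ for which $x_t>h_t$, and moves to the first covering set containing $g^*(\omega)$. Throughout this run $g^*(\omega)\in A_t$, and each update lowers the rank. There are thus at most $d$ updates, so the run agrees at $\omega$ with a member of $H_T$. Let $N_T(\omega)$ count all the times $t\le n$ with $x_t>h_t$ in this run.

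Now include each time in $T$ independently with probability $p=d/(\varepsilon n)$. For fixed $\omega$, the event $x_t>h_t$ depends only on $T\cap[t-1]$. Hence $p\,\mathbb E_TN_T(\omega)$ is the expected number of updates, and $\mathbb E_TN_T(\omega)\le\varepsilon n$. Also $\mathbb E|T|=d/\varepsilon$. Some deterministic $T$ therefore satisfies

$$\frac{\mathbb E_\omega N_T}{\varepsilon n}+\frac{\varepsilon|T|}d\le2.$$

Since $x_t-h_t\le6$, the family $H_T$ has both required properties. □

**Proof of Theorem 6.** We may assume that $\alpha\le2$. As the tree has finitely many paths, we may also assume that $\mathcal G$ is finite.

We construct an $(\alpha,d,1)$-rule with $\rho(A)=\dim_\alpha(A,\mathcal T)$. Given $A$ and $\tau$, let $u_i$ be the largest value of $\tau(\cdot,i)$ on $A$ such that $A_i=\{g\in A:\tau(g,i)\ge u_i\}$ has rank $\rho(A)$. Such a value exists, since the smallest value gives $A_i=A$. Let $\bar u$ be the average of the $u_i$, and put $s_{A,\tau}(i)=u_i-\bar u$.

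Suppose $\bar u\ge\alpha$. Place $\tau$ and $s_{A,\tau}$ at a root, and attach in branch $i$ a tree of depth $\rho(A)$ shattered by $A_i$. The resulting tree has depth $\rho(A)+1$ and is shattered by $A$, which is impossible. Hence $\bar u<\alpha$.

It follows that $\tau(g,i)>\alpha+s_{A,\tau}(i)$ implies $\tau(g,i)>u_i$. By the maximality of $u_i$, the set of $g\in A$ with the latter property is empty or has smaller rank. This gives the rule.

Let $g^*$ maximize the sum along the random path. Lemmas 5 and 4, with $D=2d$, prove the first assertion. In particular, $\limsup_n\mathfrak R^{(m)}_n\le\alpha_m$.

Conversely, for $0<\alpha<\alpha_m$ there is an $\alpha$-shattered tree of every depth $n$. Since $\mathbb E\,\mathbf s_t(\xi_t)=0$, this gives $\mathfrak R^{(m)}_n\ge\alpha$. As $\mathfrak R_n^{(m)}\ge0$, we conclude that $\mathfrak R_n^{(m)}\ge\alpha_m$ for all $n$. □

**Proof of Theorem 7.** Write $\gamma=1-\frac1{2k}$. By Theorem 3 it suffices to treat a tree sequence. Such a sequence visits finitely many points, so we may replace $\overline{\mathcal F}$ by a finite subclass $\mathcal G$.

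*Step 1. For every $m\ge2$, the tests $\Delta_z$, $z\in\mathcal Z^m$, admit a $(\gamma+1/m,\ d,\ m^k)$-rule.*

Let $\rho(A)$ be the largest depth of a $(k+1)$-ary tree isolated by $A$. Fix $A$ and $z$. For $i\in[m]$ and a $k$-element set $S\subseteq[m]\setminus\{i\}$, put

$$A_{i,S}=\{g\in A:\ g(z(i))=1,\ \ g(z(j))=0\text{ for all }j\in S\}.$$

Call this set *small* if it is empty or has rank less than $\rho(A)$. Every $(k+1)$-element set $U\subseteq[m]$ contains an $i$ for which $A_{i,U\setminus\{i\}}$ is small. Otherwise we could join $k+1$ isolated trees of depth $\rho(A)$ below a root labeled $(z(i))_{i\in U}$.

For each $i$, let $B_i$ be what remains of $A$ after all the small sets $A_{i,S}$ are removed. If $B_i\neq\emptyset$, let $g_i$ maximize $\Delta_z(\cdot,i)$ on $B_i$, and let $u_i$ be the maximum. If $B_i=\emptyset$, put $u_i=0$.

Form a directed graph on $[m]$ with an arc $i\to j$ whenever $B_i\ne\emptyset$, $g_i(z(i))=1$ and $g_i(z(j))=0$. Then $(m-1)u_i$ is at most the out-degree of $i$.

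Consider the undirected graph of pairs joined in both directions. If $U$ were a clique of size $k+1$ in this graph, then $g_i\in A_{i,U\setminus\{i\}}\cap B_i$ for every $i\in U$. None of the sets $A_{i,U\setminus\{i\}}$ would be small, a contradiction. By Turán's theorem [19], a graph on $m$ vertices with no clique of size $k+1$ has at most $(1-\frac1k)\frac{m^2}2$ edges. The average $\bar u$ of the $u_i$ therefore satisfies

$$\bar u\le\frac{\binom m2+(1-\frac1k)\frac{m^2}2}{m(m-1)}=\gamma+\frac{\gamma-1/2}{m-1}\le\gamma+\frac1m.$$

Take $s(i)=u_i-\bar u$. If $g\in A$ and $\Delta_z(g,i)>\gamma+1/m+s(i)$, then $g\notin B_i$. So $g$ lies in one of at most $m^k$ small sets $A_{i,S}$, as required.

*Step 2. Chaining with a different arity at each scale.*

Let $P_t$ be the conditional law of $Z_t$, and let $g^*\in\mathcal G$ maximize $\mathbb M_n(g)$. Put $x_t=g^*(Z_t)-P_tg^*-\gamma$, so that $\sum_tx_t=n(\|\mathbb M_n\|-\gamma)$. Let $D=4kd$.

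For each of the finitely many $\varepsilon=4^{-j}\ge D/n$ with $j\ge1$, set $m=\varepsilon^{-2}+1$. For each $t$, draw $m-1$ ghost samples from $P_t$ and a uniform index $\xi_t^j\in[m]$. All these draws are conditionally independent given the entire original path. Let $z_t^j$ be the tuple with $Z_t$ in position $\xi_t^j$ and the ghost samples in the other positions. Enlarge $\mathcal A_t$ to include all the new variables with time index at most $t$.

The ghost samples before time $t$ are drawn from laws determined by the original past. Hence $Z_t$ still has law $P_t$ given the enlarged past. Given that past, $z_t^j$ has law $P_t^{\otimes m}$, and $\xi_t^j$ is uniform and independent of it. Step 1 and Lemma 5 thus apply to

$$x_t^j=\Delta_{z_t^j}(g^*,\xi_t^j)-\gamma-1/m.$$

They give a family $H_j$ with $\mathrm{def}(x^j,H_j)\le12\varepsilon n$ and

$$\log|H_j|\le d\log(e^2m^k/\varepsilon)\le D\log(e/\varepsilon).$$

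Given the original path, $g^*$ is fixed. Its average over the ghost samples has mean $P_tg^*$ and variance at most $\varepsilon^2/4$. Therefore $\mathbb E|x_t-x_t^j|\le1/m+\varepsilon/2\le2\varepsilon$, and $\mathrm{def}(x,H_j)\le14\varepsilon n$. Lemma 4 yields $\mathbb E\sum_tx_t\le672\sqrt{nkd}$. □

**Proof of Lemma 8.** Both parts use the following observation. Suppose each leaf $\ell$ of a tree of depth $h$ carries a function $g_\ell\in\mathcal F^\pm$. Suppose also that every node $v$ at distance at least $p$ from the leaves has a tuple $z\in\mathcal Z^m$, descendants $w_1,\dots,w_m$ within distance $p$, and numbers $u_1,\dots,u_m$ with average $\bar u\ge\beta>0$, such that

$$\Delta_z(g_\ell,l)\ge u_l\quad\text{for all }l\in[m]\text{ and all leaves }\ell\text{ extending }w_l.\tag{6}$$

Then $\mathrm{fat}^{(m)}_\beta(\mathcal F)\ge\lfloor h/p\rfloor$. To build the shattered tree, start at the root, use the tuple $z$ and the vector $(u_l-\bar u)_l$, and continue from $w_l$ after move $l$. Below, $h$ is arbitrarily large and $p$ does not depend on $h$.

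(a) Let $m=2^\nu$ and $0<\eta<\alpha/6$. Take a very deep binary tree witnessing $\mathrm{fat}_\alpha=\infty$, with points $z_v$, leaf functions $f_\ell$, and branches named $+$ and $-$. Color $(\ell,v)$ by $f_\ell(z_v)$, rounded to a finite grid with error at most $\eta$. Pass to a copy of depth $h$ given by Lemma 13(b).

Shattering implies $a_+-a_-\ge\alpha-2\eta$. Put $b=(b_{+-}+b_{-+})/2$. For some sign $\sigma$ we have $\sigma(a_\sigma-b)\ge\alpha/2-\eta$. Set $g_\ell=\sigma f_\ell$.

Given $v$, list its descendants at distance $\nu$ as $v_1,\dots,v_m$. Take $z(l)=z_{v_l}$ and $w_l=v_l\sigma$. Let $\ell$ extend $w_l$. Then $(\ell,v_l)$ has color $a_\sigma$. For $j\ne l$, the pair $(\ell,v_j)$ has a color $b(l,j)\in\{b_{+-},b_{-+}\}$ that depends only on $l$ and $j$, and $b(l,j)+b(j,l)=2b$. Thus (6) holds with $p=\nu+1$ and

$$u_l=\sigma a_\sigma-\frac\sigma{m-1}\sum_{j\ne l}b(l,j)-2\eta,\qquad\bar u\ge\frac\alpha2-3\eta.$$

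Hence $\alpha_m\ge\alpha/2-3\eta$. Let $\eta\to0$.

(b) Let $m=kM$ and $p=m+1$. Take a very deep isolated $k$-ary tree, with tuples $z_v$ and leaf functions $f_\ell\in\overline{\mathcal F}$. Color $(\ell,v)$ by the vector $(f_\ell(z_v(j)))_{j\in[k]}$, and pass to a copy of depth $h$ given by Lemma 13(b). Here $a_i$ is the $i$th unit vector. There are two cases.

*Case 1: $b_{ij}(j)=1$ for some $i\ne j$.* Given $v$, let $v_l=vj^{l-1}$ for $l\in[m]$, where the exponent denotes repetition of a letter. Take $z(l)=z_{v_l}(j)$ and $w_l=v_li$.

If $\ell$ extends $w_l$, then $f_\ell(z(l'))$ equals $a_j(j)=1$ for $l'<l$, equals $a_i(j)=0$ for $l'=l$, and equals $b_{ij}(j)=1$ for $l'>l$. Thus $g_\ell=1-f_\ell$ satisfies (6) with every $u_l=1$.

*Case 2: $b_{ij}(j)=0$ for all $i\ne j$.* For each $i$ fix some $i'\ne i$, and index $[m]$ by pairs $(i,l)\in[k]\times[M]$. Given $v$, put

$$v_{i,l}=v\,i\,(i')^{l-1},\qquad z(i,l)=z_{v_{i,l}}(i),\qquad w_{i,l}=v_{i,l}\,i.$$

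Let $\ell$ extend $w_{i,l}$. Then $f_\ell(z(i,l))=1$. For $l'<l$ we have $f_\ell(z(i,l'))=a_{i'}(i)=0$. For $j\ne i$ and every $l'$ we have $f_\ell(z(j,l'))=b_{ij}(j)=0$. Only $M-l$ coordinates remain, so $g_\ell=f_\ell$ satisfies (6) with

$$u_{i,l}=1-\frac{M-l}{kM-1},\qquad\bar u=1-\frac{M-1}{2(kM-1)}\ge1-\frac1{2k}.$$

In both cases $\mathrm{fat}^{(m)}_{1-1/(2k)}(\mathcal F)\ge\lfloor h/p\rfloor$, and $h$ is arbitrary. □

**Proof of Lemma 9.** We may assume that $\mathcal F$ is countable. Suppose the event $E=\{\|\mathbb M_n\|>W_n+u\}$ has probability $p>0$, and let $\mathbb Q=\mathbb P(\cdot\mid E)$. Put $\Gamma_t=\mathbb P(E\mid\mathcal A_t)/p$. On $\{\Gamma_{t-1}>0\}$ define $D_t=\Gamma_t/\Gamma_{t-1}$ and $K_t=\mathbb E_{\mathbb P}[D_t\log D_t\mid\mathcal A_{t-1}]$. By telescoping,

$$\sum_{t=1}^n\mathbb E_{\mathbb Q}K_t=\log(1/p)-\mathbb E_{\mathbb P}[\Gamma_0\log\Gamma_0]\le\log(1/p).$$

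The conditional Pinsker inequality gives, $\mathbb Q$-almost surely and for all $f\in\mathcal F$,

$$\big|\mathbb E_{\mathbb Q}[f(Z_t)\mid\mathcal A_{t-1}]-\mathbb E_{\mathbb P}[f(Z_t)\mid\mathcal A_{t-1}]\big|\le\mathbb E_{\mathbb P}\big[|D_t-1|\,\big|\,\mathcal A_{t-1}\big]\le\sqrt{2K_t}.$$

If the sums are centered under $\mathbb Q$ instead of $\mathbb P$, their uniform deviation has $\mathbb Q$-expectation at most $W_n$, by the definition of $W_n$. Therefore

$$W_n+u\le\mathbb E_{\mathbb Q}\|\mathbb M_n\|\le W_n+\frac1n\sum_t\mathbb E_{\mathbb Q}\sqrt{2K_t}\le W_n+\sqrt{\frac{2\log(1/p)}n}.$$

Solving for $p$ completes the proof. □

**Proof of Theorem 10.** The bound on $\mathfrak R_n$ is Theorem 6 for the tests $(f,\pm1)\mapsto\pm f(z)$ at scale $\alpha/2$. For $0<\alpha<\alpha_*$, a shattered tree of depth $n$ gives $\mathfrak R_n\ge\alpha/2$. Hence $\mathfrak R_n\to\alpha_*/2$.

Reflecting a tree shows that $\mathrm{fat}_\alpha(-\mathcal F)=\mathrm{fat}_\alpha(\mathcal F)\le d$. Suppose $\mathrm{fat}_\alpha(\mathcal F^\pm)\ge N$. Divide the leaves of a shattered tree of depth $N$ according to whether their functions come from $\mathcal F$ or from $-\mathcal F$. Lemma 13(a) gives $2^N\le2\sum_{j\le d}\binom Nj$, which forces $N\le2d+1$.

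Separating the two points at each node in Definition 2, we obtain

$$W_n(\mathcal F)\le\mathfrak R_n^{(2)}(\mathcal F)\le2\mathfrak R_n(\mathcal F^\pm)\le\alpha+1000\sqrt{(2d+1)/n}.$$

By (3), this gives $\Lambda\le\alpha_*$. The inequality $\Lambda\ge\alpha_*/2$ follows from Lemma 8(a) and (3). □

**Proof of Proposition 11.** (a) On $\mathbb R^2$, take the functions $\mathbf 1\{x_1\le\theta\}$ together with $\lambda$ times the indicators of quadrants. By Definition 1, the level of a union of two classes is the larger of their levels. Corollary 12 thus gives $\Lambda=\max(\frac12,\lambda)=\lambda$. The remaining claims hold because the class is $[0,1]$-valued and contains a class of sets of infinite Littlestone dimension.

(b) Take unions of at most $s$ intervals, for two different values of $s$ with $2s\ge m$. For $2\le j\le m$, both classes isolate $j$-ary trees of every depth. Along these trees $\Delta$ takes its largest possible value, $1$. So both classes have $\mathfrak R_n^{(j)}=1$, and their dimension $\mathrm{fat}^{(j)}_\alpha$ is infinite for $\alpha\le1$ and zero otherwise. Their levels differ by Corollary 12.

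(c) Let $N=\lfloor e^{d/(k+1)}/2\rfloor\ge3$ and $\mathcal Z=[k]\times(0,1)^N$. Consider the functions

$$f_{j,\theta}(i,x)=\mathbf 1\{x_j\le\theta_i\},\qquad j\in[N],\quad\theta\in(0,1)^k\text{ rational}.$$

Among any $k+1$ points, two have the same first coordinate. For fixed $j$, the functions $f_{j,\theta}$ cannot realize both patterns $(1,0)$ and $(0,1)$ on these two points. Neither can their complements.

Color each leaf of an isolated $(k+1)$-ary tree of depth $h$ by its index $j$ and by whether its function is complemented. No color contains the leaves of a copy of depth one. Lemma 13(a) gives $(k+1)^h\le2Nk^h$, so

$$L_{k+1}\le(k+1)\log(2N)\le d.$$

For the lower bound, fix $\eta\in(0,1)$ and maintain open intervals $I_{i,j}$, initially equal to $(0,1)$. At time $t$, draw $i_t$ uniformly from $[k]$ and $U_{t,1},\dots,U_{t,N}$ uniformly from $(0,1)$, all independently. Let $Z_t=(i_t,x)$, where $x_j$ has relative position $U_{t,j}$ in $I_{i_t,j}$. Then shrink $I_{i_t,j}$ to the relative positions $(U_{t,j},\min\{1,U_{t,j}+\eta\})$. For $i\ne i_t$, shrink $I_{i,j}$ to the relative positions $(0,\eta)$.

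Fix $j$, and take rational numbers $\theta_i$ in the intervals $I_{i,j}$ left after $n$ steps. At each time $t\le n$, the function $f_{j,\theta}$ equals $1$ at $Z_t$. Its integral under the conditional law of $Z_t$ is the average of the relative positions of the $\theta_i$, which is at most $U_{t,j}/k+\eta$. Letting $\eta\to0$, we get

$$W_n\ge1-\frac1{2k}+\frac1k\,\mathbb E\max_{j\le N}\frac1n\sum_t\Big(\frac12-U_{t,j}\Big)\ge1-\frac1{2k}+\frac1{4k}\,\mathbb E\max_{j\le N}\frac1n\sum_t\epsilon_{t,j}.$$

Here the $\epsilon_{t,j}$ are the signs of $\frac12-U_{t,j}$, and the second step is Jensen's inequality conditionally on these signs. By the standard lower bound for the maximum of independent simple random walks, the last expectation is at least $c\sqrt{\log N/n}$ when $2\le N\le e^n$. This range includes our $N$ whenever $n\ge d$. Since $\log N\ge cd/k$, the stated inequality follows. Theorem 2 and (3) then give $r=k$.

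Finally, let $k=1$ and $\alpha>\frac12$. At any node of a tree that is $\alpha$-shattered with $m=2$, the two thresholds $\alpha+s(1)$ and $\alpha+s(2)$ are at most $1$ and sum to more than $1$. Both are therefore positive, which forces $\Delta=1$ on each branch. The tree is thus isolated, and $\mathrm{fat}^{(2)}_\alpha\le L_2\le d$. □
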